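# How Much Sparse Uncertainty Can a Network Stabilize? An Exact Criterion on Every Connected Graph and the Failure of Certainty Equivalence

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies identical scalar agents on a known connected graph. Their drift is a combination of known powers of the output, with a common coefficient vector whose support and values are unknown. The noise is Gaussian, and information travels one edge per step. For every graph we give a necessary and sufficient condition on the support for almost sure stabilization by distributed feedback. For one agent it is the classical polynomial criterion. When it holds, a single controller that is not told the support identifies it in finitely many steps and achieves logarithmic regret. When it fails, every distributed controller diverges with positive probability for almost every parameter with that support. The critical growth exponent for $s$-sparse uncertainty is $(\kappa+1)^{1+1/\kappa}/\kappa$, where $\kappa$ is an explicit invariant of the graph and $s$. It equals 4 exactly when the graph has a nonempty $(s-1)$-core. Certainty equivalence control based on diffusion least squares loses this gain from cooperation: it fails for almost every parameter on each support that a single agent cannot handle.

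## 1 Introduction

A network can estimate a parameter that none of its members can estimate alone. Xie, Zhang and Guo (2021) proved this for the diffusion least squares (LS) algorithm without independence assumptions on the regressors, and Gan et al. (2026) treated models of growing dimension. For sparse parameters, Zhao, Yin and Bai (2019) recovered the zero set from finitely many feedback data. Gan and Liu (2022) obtained such set convergence over a network, and proposed the combination with distributed control as a next step.

That proposal raises a basic question. Can cooperation and sparsity make a network *stabilizable* when no member is stabilizable alone, and how does the answer depend on the graph? The estimation theory does not settle this. Its regret bounds assume that each new regressor is bounded relative to the available information, and this assumption fails when a nonlinear loop begins to diverge.

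For one plant the limits of feedback are known. Guo (1997) showed that $y_{t+1}=\theta y_t^b+u_t+w_{t+1}$ is stabilizable if and only if $b<4$. For several power terms, Xie and Guo (1999) found a polynomial obstruction. Li, Xie and Guo (2006) established the polynomial criterion for bounded noise. Li and Lam (2013) proved its sufficiency in the stochastic case, where an LS-based controller attains the limit. Later work covers irregular growth (Liu and Li, 2018), an unknown exponent (Liu, 2026a) and an unknown input gain (Liu, 2026b). For networks, Li and Shi (2017) studied nonparametric Lipschitz uncertainty. We know of no published exact criterion for a network that shares a sparse parameter.

Our contributions concern identical agents with power nonlinearities and Gaussian noise.

- We characterize stabilizability on every connected graph by a nonlinear Perron–Frobenius eigenvalue, including the boundary case. Not knowing the support does not reduce the class of stabilizable systems.
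- We compute the critical growth exponent for $s$-sparse parameters. It does not depend on the number of candidate terms, and it is maximal exactly when the graph has a nonempty $(s-1)$-core.
- We show that diffusion LS with certainty equivalence fails whenever a single agent would fail. Our controller avoids this by sending the agents on a coordinated excursion.

Section 2 formulates the problem, Section 3 states the results and Section 4 proves them. Section 5 works out examples, and Section 6 concludes.

## 2 Problem formulation

### 2.1 Basic notations

We write $\|x\|_W^2=x^\top Wx$ and $x_+=\max(x,0)$. An index set $R$ attached to a vector or matrix denotes the corresponding subvector or principal submatrix. The $l$-th largest element of a multiset $X$ is $X_{(l)}$, taken to be $0$ if $X$ has fewer than $l$ elements. The *level* of a real number $y$ is $\log\max(1,|y|)$. The letters $C$ and $c$ denote positive constants that may change from line to line.

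### 2.2 Graph theory

The agents form a connected undirected graph $\mathcal G$ on $\mathcal V=\{1,\dots,n\}$. The weight matrix $\mathcal A=(a_{ij})$ is symmetric and stochastic, with $a_{ij}>0$ exactly when $i=j$ or $i,j$ are adjacent. Put
$$\tau_{ij}=\max\{1,\operatorname{dist}(i,j)\},\qquad D=\max_{i,j}\tau_{ij}.$$
Then $\tau_{ij'}\le\tau_{ij}+\tau_{jj'}$. The entry $a_{ij}^{(k)}$ of $\mathcal A^k$ vanishes for $1\le k<\tau_{ij}$. For $k\ge\tau_{ij}$ it is at least a constant $\gamma>0$, because rows of $\mathcal A^k$, $k\ge D$, are convex combinations of rows of the positive matrix $\mathcal A^D$.

A graph has a *nonempty $r$-core* if it has a nonempty subgraph of minimum degree at least $r$ (Seidman, 1983).

### 2.3 System model

Agent $i$ obeys
$$y_{t+1,i}=\varphi_{t,i}^\top\theta+u_{t,i}+w_{t+1,i},\qquad \varphi_{t,i}=f(y_{t,i}),\qquad f(y)=(|y|^{b_1},\dots,|y|^{b_m})^\top. \tag{1}$$
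The exponents $b_1>\dots>b_m>0$ and the graph are known, and the initial outputs are deterministic. The parameter $\theta\ne0$ and its support $S^*$ are unknown.

**Assumption 1.** The variables $w_{t,i}$ are independent with law $N(0,\sigma^2)$, $\sigma>0$.

In each step the agents measure, exchange one arbitrary message with each neighbor, and act. Thus the samples $(\varphi_{k,j},u_{k,j},y_{k+1,j})$ that can reach agent $i$ by time $t$ are indexed by
$$\mathcal K_{t,i}=\{(k,j):0\le k\le t-\tau_{ij}\}.$$
Let $\mathcal I_{t,i}$ be generated by the outputs $y_{k+1,j}$, $(k,j)\in\mathcal K_{t,i}$, and an optional common random seed independent of the noise. A *distributed controller* is any rule for which $u_{t,i}$ is $\mathcal I_{t,i}$-measurable. It *stabilizes* (1) if $\sum_{k\le t}\sum_i y_{k,i}^2=O(t)$ almost surely.

## 3 The main results

### 3.1 The stabilizability criterion

Let $S$ be a nonempty support with exponents $\beta_1>\dots>\beta_s$. Put $c_l=\beta_l-\beta_{l+1}$, where $\beta_{s+1}=0$. For $z>1$ and $v\in(0,\infty)^n$, define the multisets
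$$M_i(z,v)=\{v_jz^{-k}:j\in\mathcal V,\ k\ge\tau_{ij}\}.$$
If the level of each agent $j$ grows like $v_jz^t$, these are the rescaled levels of the samples known to agent $i$. Set
$$\rho_S(z)=\min_{v>0}\max_{i}\frac1{v_i}\sum_{l=1}^sc_l\,M_i(z,v)_{(l)},\qquad Q_S(z)=z-\beta_1+\rho_S(z). \tag{2}$$
The minimum is attained, since $M_i(z,v)_{(s)}\ge z^{-D-s}\max_jv_j$ confines near-minimizers to vectors with bounded ratios. It is the Collatz–Wielandt value of a monotone homogeneous map (cf. Gaubert and Gunawardena, 2004).

We call $S$ **admissible** if $Q_S(z)>0$ for all $z>1$.

**Theorem 1 (Impossibility).** *Under Assumption 1, suppose $Q_S(z)\le0$ for some $z>1$. Fix any initial state and any distributed controller, which may know $S$. Then for Lebesgue almost every $\theta$ with support $S$,*
$$\mathbb P_\theta\Big(\liminf_{t\to\infty}z^{-t}\log\max_i|y_{t,i}|>0\Big)>0. \tag{3}$$

**Remark 1.** Let $\tau_i(1)\le\tau_i(2)\le\cdots$ list the sample ages $\{k:j\in\mathcal V,\ k\ge\tau_{ij}\}$ with multiplicity. Suppose this list $\tau(l)$ is the same for all agents, as on vertex-transitive graphs. Then
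$$Q_S(z)=z-\beta_1+\sum_{l=1}^s c_lz^{-\tau(l)}. \tag{4}$$
Indeed, $v=\mathbf 1$ gives the upper bound, and an agent with minimal $v_i$ gives the lower bound. For $n=1$ we have $\tau(l)=l$, and $z^sQ_S(z)$ is the polynomial of Xie and Guo (1999). On the complete graph $\tau(l)=\lceil l/n\rceil$. So $n$ fully connected agents have the capability of one agent facing only the exponents $\beta_1,\beta_{n+1},\beta_{2n+1},\dots$

### 3.2 Stabilization and set convergence

We use diffusion LS in information form, with $V_{0,i}=I$ and $\psi_{0,i}=0$:
$$V_{t+1,i}=\sum_ja_{ij}\big(V_{t,j}+\varphi_{t,j}\varphi_{t,j}^\top\big),\qquad \psi_{t+1,i}=\sum_ja_{ij}\big(\psi_{t,j}+\varphi_{t,j}(y_{t+1,j}-u_{t,j})\big).$$
It follows that
$$V_{t,i}=I+\sum_{(k,j)\in\mathcal K_{t,i}}a_{ij}^{(t-k)}\varphi_{k,j}\varphi_{k,j}^\top,\qquad \gamma\le a_{ij}^{(t-k)}\le1. \tag{5}$$
For an index set $R$, let $\theta^R_{t,i}=(V^R_{t,i})^{-1}\psi^R_{t,i}$, extended by zeros outside $R$. Write $\theta_{t,i}$ when $R=\{1,\dots,m\}$. The support estimate is
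$$\widehat S_{t,i}=\big\{l:|\theta_{t,i}(l)|>\ell_{t,i}\,\lambda_{\min}(V_{t,i})^{-1/2}\big\},\qquad \ell_{t,i}=\log\big((t+2)\det V_{t,i}\big).$$

The design is based on the function
$$U(x;X)=\sum_{l=1}^sc_l\,(x-X_{(l)})_+. \tag{6}$$
As Lemma 1 will make precise, it is the logarithm of the prediction uncertainty at level $x$, given samples with levels $X$.

A *plan* for $S$ is an array of distinct positive numbers $p_{k,i}$, $1\le k\le T$, $i\in\mathcal V$, such that for all $i$,
$$U(p_{k,i};P_{k,i})<p_{k+1,i}\quad(1\le k<T),\qquad p_{T,i}<(P_{T,i})_{(s)}. \tag{7}$$
Here $P_{k,i}=\{p_{k',j}:j\in\mathcal V,\ 1\le k'\le k-\tau_{ij}\}$. In words, each target exceeds the uncertainty with which it is approached, and the last target lies below $s$ known samples. Lemma 3 shows that every admissible support has a plan.

**Algorithm 1.** Fix a plan for each admissible support, and let $S_1,S_2,\dots$ run cyclically through these supports. Put $Y_t=2+\max_{k\le t,\,j}|y_{k,j}|$, $t_1=0$ and $L_1=1$. Episode $q$ starts at time $t_q$ and uses the plan $(p,T)$ of $S_q$.

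**Step 1.** Apply $u_{t,i}=y^*_{t+1,i}-\varphi_{t,i}^\top\theta^{S_q}_{t,i}$. The reference is $y^*_{t_q+k,i}=\exp(L_qp_{k,i})$ for $1\le k\le T$, and zero for $k>T$.

**Step 2.** At each time $t\ge t_q':=t_q+T+2$, agent $i$ raises an alarm if
$$\widehat S_{t,i}\not\subseteq S_q\qquad\text{or}\qquad\sum_{k=t_q'}^ty_{k,i}^2>qt.$$

**Step 3.** Relay alarms and running output maxima with time stamps. If the first alarm of the episode occurs at time $\nu$, all agents know $\nu$ and $Y_\nu$ at time $\nu+D$. They then start the next episode with
$$t_{q+1}=\nu+D,\qquad L_{q+1}=(q+1)(t_{q+1}+\log Y_\nu).$$

**Theorem 2 (Stabilization and set convergence).** *Under Assumption 1, let $\theta$ be any parameter with admissible support, and let the initial state be arbitrary. Almost surely, Algorithm 1 has finitely many episodes, $\widehat S_{t,i}=S^*$ for all $i$ and all large $t$, and*
$$\|\theta_{t,i}-\theta\|=O\Big(\sqrt{\tfrac{\log t}{t}}\Big),\qquad \sum_{k=1}^t\sum_{i=1}^n(y_{k,i}-w_{k,i})^2=O(\log t).$$
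*In particular, it stabilizes (1), and $t^{-1}\sum_{k\le t}y_{k,i}^2\to\sigma^2$ for each $i$.*

**Remark 2.** Theorems 1 and 2 together give the exact criterion. The controller needs neither $S^*$, its size, $\sigma$, nor a bound on $\theta$, and no excitation condition is assumed. Switching through candidate models is an old device (Fu and Barmish, 1986), as is steering a nonlinear plant in order to identify it (Zhao and Kanellakopoulos, 2002). What is new here is the network plan (7) and its duality with the obstruction in Theorem 1.

### 3.3 The critical exponent of a graph

For $g\in\mathbb R^n$ and an integer $s\ge1$, define
$$d_i(g)=g_i-\{g_j-k:j\in\mathcal V,\ k\ge\tau_{ij}\}_{(s)},\qquad \kappa_s=\max_g\min_id_i(g).$$
The number $\kappa_s\ge1$ is an effective time needed to collect $s$ samples. Under the symmetry of Remark 1, the same argument gives $\kappa_s=\tau(s)$. Put
$$b^*(\kappa)=\min_{z>1}\frac{z}{1-z^{-\kappa}}=\frac{(\kappa+1)^{1+1/\kappa}}{\kappa}.$$
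This function is strictly decreasing, and $b^*(1)=4$.

**Theorem 3 (Critical exponent).** *For every connected graph and every $s\ge1$:*

1. *A support with at most $s$ elements and all exponents below $b^*(\kappa_s)$ is admissible.*
2. *A support containing $s$ exponents that are all at least $b^*(\kappa_s)$ is not admissible.*
3. *$b^*(\kappa_s)=4$ if and only if the graph has a nonempty $(s-1)$-core.*

**Remark 3.** A single well-connected group suffices for the whole network. If the graph contains a clique of size $s$, then every $s$-sparse system with exponents below 4 is stabilizable, however long and thin the rest of the graph is.

### 3.4 Certainty equivalence

The most direct way to combine distributed identification with control is
$$u_{t,i}=-\varphi_{t,i}^\top\theta^R_{t,i}, \tag{8}$$
where $R$ is fixed and contains the true support.

**Theorem 4 (Failure of certainty equivalence).** *Under Assumption 1, suppose $S$ is not admissible for a single agent, that is, $z-\beta_1+\sum_lc_lz^{-l}\le0$ for some $z>1$. On any connected graph, for any $R\supseteq S$ and zero initial state, the controller (8) satisfies (3) for almost every $\theta$ with support $S$.*

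**Remark 4.** The samples of a diverging agent make the estimates of the other agents very accurate. Under (8), those agents then keep their outputs small and produce no samples that could help the diverging one.

## 4 Proofs of the main results

We begin with three deterministic lemmas for a fixed support $S$. Since $\sum_{l\ge r}c_l=\beta_r$,
$$U(x;X)=\max\Big\{0,\ \max_{1\le r\le s}\Big(\beta_rx-\sum_{l\ge r}c_lX_{(l)}\Big)\Big\}. \tag{9}$$

**Lemma 1.** *Let $\zeta_1,\dots,\zeta_N$ be real numbers with multiset of levels $X$, and put $W=I+\sum_kf_S(\zeta_k)f_S(\zeta_k)^\top$. Let $y$ have level $x$. There are constants $C_0,C$ depending only on the exponents, and $C_N$ depending also on $N$, such that:*

*(a) If the levels in $X$ are positive and pairwise at least $C_0$ apart, then*
$$\|f_S(y)\|_{W^{-1}}\le C_Ne^{U(x;X)},\qquad \lambda_{\min}(W)\ge e^{2\beta_sX_{(s)}}/C_N.$$

*(b) For arbitrary $\zeta_k$, if $x\ge X_{(1)}+C_0$, then*
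$$\|f_S(y)\|_{W^{-1}}\ge \frac{e^{U(x;X)}}{C\sqrt{N+1}}.$$

**Proof.** (a) Put $\Omega(X)=\sum_l\beta_lX_{(l)}=\sum_lc_l(X_{(1)}+\dots+X_{(l)})$. Then $\Omega(X\cup\{x\})-\Omega(X)=U(x;X)$.

By Cauchy–Binet, $\det W$ is the sum of the squares of all minors of $[\,|\zeta_k|^{\beta_l}]$, with the empty minor equal to 1. The rearrangement inequality gives $\det W\le C_Ne^{2\Omega(X)}$, and this bound needs no separation.

Consider the minor formed by the $\min(N,s)$ highest points and equally many leading columns. Its diagonal term exceeds every other term by a factor of at least $\exp(C_0\min_lc_l)$. Hence $\det W\ge e^{2\Omega(X)}/4$ for large $C_0$. The first claim now follows from
$$1+\|f_S(y)\|_{W^{-1}}^2=\det\big(W+f_S(y)f_S(y)^\top\big)/\det W.$$
Likewise, each principal minor of $W$ of order $s-1$ is at most $C_Ne^{2\Omega(X)-2\beta_sX_{(s)}}$. Their sum divided by $\det W$ is $\operatorname{tr}W^{-1}$, which gives the second claim.

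(b) Put $Z_l=e^{X_{(l)}}$. We claim there is a function $\pi(y)=\sum_l\pi_ly^{\beta_l}$ vanishing at $Z_1,\dots,Z_{s-1}$ with
$$\pi_1=1,\qquad|\pi_l|\le C\prod_{r<l}Z_r^{c_r}. \tag{10}$$
For distinct nodes, a solution with $\pi_1=1$ exists, because a nonzero combination of $s-1$ powers has at most $s-2$ positive zeros.

We prove the bounds by induction on $s$, the case $s=1$ being trivial. By Rolle's theorem,
$$y\,(y^{-\beta_s}\pi(y))'=\sum_{l<s}(\beta_l-\beta_s)\pi_ly^{\beta_l-\beta_s}$$
has a zero in each interval $(Z_{r+1},Z_r)$, $r\le s-2$. The induction hypothesis gives (10) for $l<s$. The identity $\pi_s=-\sum_{l<s}\pi_lZ_{s-1}^{\beta_l-\beta_s}$ then gives it for $l=s$. Repeated nodes are handled by passing to a limit of the bounded coefficients.

Let $B=\prod_lZ_l^{c_l}$. Each $|\zeta_k|$ is either a zero of $\pi$ or at most $Z_s$. In the second case, (10) gives $|\pi(|\zeta_k|)|\le CB$. Also $\|\pi\|\le CB$, so $\|\pi\|_W\le CB\sqrt{N+1}$.

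For $x\ge X_{(1)}+C_0$ and large $C_0$, (10) gives $\pi(|y|)\ge|y|^{\beta_1}/2$. Finally, $\|f_S(y)\|_{W^{-1}}\ge\pi(|y|)/\|\pi\|_W$ and $|y|^{\beta_1}/B=e^{U(x;X)}$. ∎

Call $v>0$ a *barrier at rate $z>1$* if
$$zv_i\le U(v_i;M_i(z,v))\quad\text{for all }i. \tag{11}$$
Lemma 1(b) applies only to an agent that lies above every sample it knows. The next lemma shows that a barrier can always be chosen in this position, up to ties.

**Lemma 2.** *For $z>1$, the following are equivalent:*

*(a) $Q_S(z)\le0$;*

*(b) there is a barrier at rate $z$;*

*(c) there is a barrier at rate $z$ with $v_i\ge z^{-\tau_{ij}}v_j$ for all $i,j$.*

**Proof.** We have $U(v_i;M_i)\ge\beta_1v_i-\sum_lc_l(M_i)_{(l)}$, with equality under the inequalities in (c). This proves (a)⇒(b) and (c)⇒(a).

Assume (b). Then $z<\beta_1$, and we may define
$$\Phi_i(v)=\min_{r:\,\beta_r>z}\ \frac1{\beta_r-z}\sum_{l\ge r}c_l\,M_i(z,v)_{(l)}.$$
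By (9), $v$ is a barrier if and only if $v\ge\Phi(v)$. Since $\Phi$ is monotone, $v'=\Phi(v)$ is again a barrier. The triangle inequality for $\tau$ shows that $z^{-\tau_{ij}}M_j(z,v)$ is a submultiset of $M_i(z,v)$. Hence $v_i'\ge z^{-\tau_{ij}}v_j'$, which is (c). ∎

**Lemma 3.** *Every admissible support has a plan.*

**Proof.** For a nonnegative array $x$ on $\mathbb Z\times\mathcal V$, let $X^{t,i}=\{x_{k,j}:j\in\mathcal V,\ t-\tau_{ij}-s<k\le t-\tau_{ij}\}$. Define
$$F(x)_{t,i}=\min_{1\le r\le s}\frac1{\beta_r}\Big(x_{t+1,i}+\sum_{l\ge r}c_lX^{t,i}_{(l)}\Big).$$
The map $F$ is monotone, positively homogeneous and shift invariant. Each coordinate depends continuously on finitely many entries. By (9),
$$U\big(F(x)_{t,i};X^{t,i}\big)=x_{t+1,i},\qquad F(x)_{t,i}\ge\max\big\{x_{t+1,i}/\beta_1,\ X^{t,i}_{(s)}\big\}. \tag{12}$$
Moreover, $F(x)_{t,i}=X^{t,i}_{(s)}$ when $x_{t+1,i}=0$.

Consider arrays of total mass one supported on $I_N=\{-N,\dots,N\}\times\mathcal V$. For $\epsilon>0$, Brouwer's theorem gives such an array, positive on $I_N$, with $F(x)+\epsilon=\lambda x$ on $I_N$ for some $\lambda>0$. Let $\epsilon\to0$ along a sequence on which $x$ and $\lambda$ converge. One of two cases occurs.

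*Case 1: for some $N$, the limit satisfies $F(x)=\lambda x$ on $I_N$ with $\lambda>1$.*

Shift time so that $x$ is supported in $1\le t\le T_0$. At a latest positive entry we have $X^{t,i}_{(s)}=\lambda x_{t,i}>0$, so $x$ has at least $s$ positive entries. Put $T=T_0+D$ and $p_{t,i}=x_{t,i}+\delta(\beta_1+1)^t$ for $1\le t\le T$. For small $\delta>0$, the first condition in (7) holds in each of three situations.

- If $x_{t,i}=0$, then $U(p_{t,i};P_{t,i})\le\beta_1p_{t,i}<p_{t+1,i}$.
- If $x_{t,i}>0$ and $x_{t+1,i}>0$, then $U(x_{t,i};X^{t,i})\le U(\lambda x_{t,i};X^{t,i})/\lambda<x_{t+1,i}$. This strict inequality persists for small $\delta$.
- If $x_{t,i}>0=x_{t+1,i}$, then $x_{t,i}<X^{t,i}_{(s)}$, so $U(p_{t,i};P_{t,i})=0$.

At time $T$, the multiset $P_{T,i}$ includes all positions where $x$ is positive, while $p_{T,i}=O(\delta)$. This gives the second condition in (7). Since all inequalities are strict, a small perturbation makes the entries distinct.

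*Case 2: for every $N$, some array positive on $I_N$ satisfies $F(x)\le(1+1/N)x$ there.*

We derive a barrier, contradicting admissibility. Put $\Lambda=2\beta_1+1$. At distance at least $D+s$ from the ends of $I_N$, (12) gives
$$x_{t+1,i}\le\Lambda x_{t,i},\qquad 2x_{t,i}\ge\min_{0\le k<s}x_{t-\tau_{ij}-k,j}\ge\Lambda^{-s}x_{t-\tau_{ij},j}.$$
Thus ratios of entries at equal or adjacent times are bounded uniformly in $N$. Normalize by $x_{0,1}=1$ and take a diagonal limit. This yields a positive array $x$ on $\mathbb Z\times\mathcal V$ with $F(x)\le x$ and the same ratio bounds.

The sequence $\log x_{t,1}$ has bounded increments, so $\log x_{t,1}+\epsilon t^2$ has a minimizer $t_\epsilon$. For all $k$,
$$\log(x_{t_\epsilon+k,1}/x_{t_\epsilon,1})\ge-2\epsilon t_\epsilon k-\epsilon k^2.$$
Taking $k=\pm1$ shows that $\epsilon t_\epsilon$ is bounded as $\epsilon\to0$. Along a subsequence, $e^{-2\epsilon t_\epsilon}\to z>0$, and the arrays $x_{t_\epsilon+k,i}/x_{t_\epsilon,1}$ converge to an array $\bar x$. It satisfies $F(\bar x)\le\bar x$ and $\bar x_{k,1}\ge z^k$.

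The ratio bounds imply $v_i:=\inf_kz^{-k}\bar x_{k,i}>0$. The array $\hat x_{t,i}=v_iz^t$ is the infimum of the arrays $z^{-k}\bar x_{t+k,i}$, so monotonicity gives $F(\hat x)\le\hat x$. By (12),
$$zv_i\le U\big(v_i;\{v_jz^{-k}:j\in\mathcal V,\ \tau_{ij}\le k<\tau_{ij}+s\}\big).$$
If $z\le1$, the right side vanishes at an agent with minimal $v_i$, which is impossible. Hence $z>1$ and $v$ is a barrier. This contradicts Lemma 2, so Case 1 holds. ∎

### 4.1 Proof of Theorem 1

**Step 1: a bound valid for every controller.** We adapt the conditional Gaussian argument of Guo (1997) and Xie and Guo (1999). Let $\mathbb P^\Delta$ be the law under which $\theta_S\sim N(0,\sigma^2I)$ is independent of the noise and seed, and $w_{1,1}$ has mean $\Delta$ instead of zero.

If $(k,j)\in\mathcal K_{t,i}$, then $\mathcal K_{k,j}\subseteq\mathcal K_{t,i}$. So $\varphi_{k,j}$ and $u_{k,j}$ are functions of the seed and earlier outputs known to agent $i$. The likelihood of the known outputs is therefore a product of Gaussian regression factors. Given $\mathcal I_{t,i}$, the vector $\theta_S$ is Gaussian with covariance $\sigma^2W_{t,i}^{-1}$, where
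$$W_{t,i}=I+\sum_{(k,j)\in\mathcal K_{t,i}}f_S(y_{k,j})f_S(y_{k,j})^\top.$$
Hence $y_{t+1,i}$ is conditionally Gaussian with variance $\sigma^2(1+\|f_S(y_{t,i})\|^2_{W_{t,i}^{-1}})$.

A Gaussian variable lies within $\delta$ standard deviations of zero with probability at most $\delta$. Fix $\eta>0$, take $\delta=\eta/(n(t+1)^2)$, and use a union bound.

Let $x_{t,i}$ be the level of $y_{t,i}$, and let $X$ denote the multiset $\{x_{k,j}:(k,j)\in\mathcal K_{t,i}\}$. By Lemma 1(b), there is a constant $H>0$, independent of $\Delta$, such that with probability at least $1-\eta$, for all $t\ge1$ and all $i$,
$$x_{t,i}\ge X_{(1)}+C_0\quad\Longrightarrow\quad x_{t+1,i}\ge U(x_{t,i};X)-H(t+1). \tag{13}$$

**Step 2: comparison with a barrier.** Take $v$ as in Lemma 2(c). Define
$$K=D+s,\qquad E=C_0+HK,\qquad J=HK+nE,$$
$$h_{t,i}=Ht+\beta_1J+E\cdot\#\{j:v_j<v_i\}.$$
The last term in $h_{t,i}$ will break the ties allowed by Lemma 2(c). Put $x_{k,j}=0$ for $-K\le k<0$, and set
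$$\mu_t=\max_i\frac{x_{t,i}+h_{t,i}}{v_iz^t}.$$
As $\Delta\to\infty$, $\mu_1\to\infty$ in probability, while $\mu_k$ is fixed for $k\le0$. We show that on the event (13), if $\mu_1$ exceeds a constant independent of $\Delta$, then $\mu_t$ is nondecreasing for $t\ge1$.

Suppose $\mu:=\mu_t\ge\mu_k$ for $-K\le k\le t$, and let agent $i$ attain $\mu_t$. Then
$$x_{t,i}=\mu v_iz^t-h_{t,i},\qquad x_{k,j}\le B_{k,j}:=\mu v_jz^k-h_{k,j}.$$
For large $\mu$, the bound $B_{k,j}$ increases with $k\ge-K$. Moreover,
$$x_{t,i}-B_{t-\tau_{ij},j}=\mu z^t(v_i-v_jz^{-\tau_{ij}})+h_{t-\tau_{ij},j}-h_{t,i}.$$
If the bracket is positive, this is at least $C_0$ for large $\mu$. If it is zero, then $v_j>v_i$, and the expression is at least $E-HK=C_0$. So the hypothesis of (13) holds.

The $s$ largest bounds $B_{k,j}$ with $k\le t-\tau_{ij}$ have $k\ge t-K$, where $h_{k,j}\ge h_{t,i}-J$. Therefore
$$x_{t,i}-X_{(l)}\ge\mu z^t\big(v_i-M_i(z,v)_{(l)}\big)-J,\qquad l\le s.$$
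By (11) and (13),
$$x_{t+1,i}\ge\mu v_iz^{t+1}-\beta_1J-H(t+1)\ge\mu v_iz^{t+1}-h_{t+1,i}. \tag{14}$$
Thus $\mu_{t+1}\ge\mu_t$. Since $h_{t,i}=O(t)$, the event in (3) occurs. Its $\mathbb P^\Delta$-probability is at least $1-2\eta$ for large $\Delta$.

**Step 3: removing the shift and the prior.** Let $\mathcal N$ be the set of $\theta_S$ for which the probability in (3) is zero. For fixed $\theta$, the shifted and unshifted noise laws are equivalent. So under $\mathbb P^\Delta$ the event in (3) is null on $\{\theta_S\in\mathcal N\}$. Hence $\mathcal N$ has Gaussian measure at most $2\eta$. As $\eta$ is arbitrary, $\mathcal N$ is Lebesgue null. ∎

### 4.2 Proof of Theorem 2

**Lemma 4.** *Under Assumption 1 and any distributed controller, the following hold almost surely, for all $i$ and all $R\supseteq S^*$.*

*(a) $\|(\theta^R_{t,i}-\theta)_R\|_{V^R_{t,i}}=O(\sqrt{\ell_{t,i}})$. Consequently $\widehat S_{t,i}\subseteq S^*$ for all large $t$.*

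*(b) For each integer $A\ge1$ there is $c_A>0$ with*
$$\lambda_{\min}(V_{t,i})\ge c_A\,\#\{1\le k<t:|y_{k,i}-w_{k,i}|\le A\}-o(t).$$

*(c) With $r_t=1+\sum_{k\le t}\sum_j\|\varphi_{k,j}\|^2$,*
$$\sum_{k\le t}\frac{\big(\varphi_{k,i}^\top(\theta^R_{k,i}-\theta)\big)^2}{1+\|f_R(y_{k,i})\|^2_{(V^R_{k,i})^{-1}}}=O(\log r_t).$$

**Proof.** (a) We use Theorem 1 of Abbasi-Yadkori, Pál and Szepesvári (2011). For predictable vectors $\xi_k$, noise variables $w_k$ that are conditionally $N(0,\sigma^2)$, and $W=I+\sum\xi_k\xi_k^\top$, it gives
$$\Big\|\sum\xi_kw_k\Big\|^2_{W^{-1}}\le2\sigma^2\log\big(\sqrt{\det W}/\delta\big)$$
with probability at least $1-\delta$.

For fixed $(t,i)$, apply it to the vectors $a^{(t-k)}_{ij}f_R(y_{k,j})$ in time order, with $\delta=(t+2)^{-2}$. Here $W\le V^R_{t,i}$ and $\det V^R_{t,i}\le\det V_{t,i}$. Since
$$V^R_{t,i}(\theta^R_{t,i}-\theta)_R=-\theta_R+\sum_{(k,j)\in\mathcal K_{t,i}}a^{(t-k)}_{ij}f_R(y_{k,j})w_{k+1,j}, \tag{15}$$
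the Borel–Cantelli lemma proves the bound. The inclusion follows because $\ell_{t,i}\to\infty$.

(b) The variable $y_{k,i}-w_{k,i}$ is determined before time $k$. When its modulus is at most $A$, the conditional density of $y_{k,i}$ on $[-1,1]$ is bounded below. The powers $|y|^{b_l}$ are linearly independent on that interval. So the bounded matrix $\varphi_{k,i}\varphi_{k,i}^\top\mathbf 1\{|y_{k,i}|\le1\}$ has conditional mean at least $cI$. The martingale strong law and (5) finish the proof.

(c) This is Theorem 3.1(1) of Xie, Zhang and Guo (2021, arXiv version), applied to the regression on $R$ with observations $y_{k+1,i}-u_{k,i}$. It requires only adapted regressors and martingale difference noise with a bounded conditional moment of order greater than two. ∎

Fix a sample path on which Lemma 4 holds, $|w_{t,i}|=O(\log t)$, and $\sum_{k\le t}w_{k,i}^2=O(t)$. Constants below may depend on this path, but not on the episode.

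**Step 1: there are finitely many episodes.** Suppose otherwise. Let $q\to\infty$ along the episodes with $S_q=S^*=:S$, and write $L=L_q$.

Since $V_{t,i}\ge I$, every restricted estimate has norm at most $\|\psi_{t,i}\|\le C(t+2)^2Y_t^{2b_1}$. Hence each step with zero reference satisfies
$$\log Y_{t+1}\le C(\log Y_t+\log(t+2)).$$
Apply this to the $D$ steps preceding $t_q$. The definition of $L_q$ gives $\log Y_{t_q}=o(L)$ and $t_q=o(L)$. We also have $\ell_{t,i}\le C(\log Y_t+\log(t+2))$. During episode $q$, Lemma 4(a) gives
$$|y_{t+1,i}-y^*_{t+1,i}-w_{t+1,i}|\le C\sqrt{\ell_{t,i}}\ \|f_S(y_{t,i})\|_{(V^S_{t,i})^{-1}}. \tag{16}$$

We first show by induction that
$$y_{t_q+k,i}=e^{Lp_{k,i}}(1+o(1)),\qquad1\le k\le T.$$
For $k=1$, the right side of (16) is at most $e^{o(L)}$. If the claim holds through $k$, the levels of the planned samples are positive and at least $C_0$ apart for large $L$. By (5) and Lemma 1(a), the right side of (16) at $t=t_q+k$ is at most
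$$\exp\big(L\,U(p_{k,i};P_{k,i})+o(L)\big).$$
For $k<T$, the first condition in (7) completes the induction. For $k=T$, the second condition gives $U=0$, so $|y_{t_q+T+1,i}|\le e^{o(L)}$. Lemma 1(a) also gives
$$\lambda_{\min}(V^S_{t,i})\ge e^{cL},\qquad t\ge t_q+T. \tag{17}$$

Next we show that $|y_{t,i}-w_{t,i}|\le1$ for all $i$ and all $t\ge t_q'$ in the episode. At $t=t_q'$ this follows from (16) and (17). Suppose it holds through $t$, and put $\Gamma=\max(t,e^{cL})$.

If $t\ge3t_q'$, Lemma 4(b) with $A=1$ gives $\lambda_{\min}(V^S_{t,i})\ge c't$. If $t<3t_q'$, then $\Gamma=e^{cL}$. Together with (17), we obtain $\lambda_{\min}(V^S_{t,i})\ge c'\Gamma$ in both cases.

Furthermore, $\ell_{t,i}=O(\log\Gamma)$ and $\|\varphi_{t,i}\|=O((\log\Gamma)^{b_1})$. The square of the right side of (16) is therefore $O((\log\Gamma)^{2b_1+1}/\Gamma)$. This is below 1 for large $q$, uniformly in $t$, and the induction is complete.

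It follows that $\sum_{k=t_q'}^ty_{k,i}^2\le Ct\le qt$ for large $q$. By Lemma 4(a), we also have $\widehat S_{t,i}\subseteq S_q$. No alarm is raised, so episode $q$ never ends. This is a contradiction.

**Step 2: the last episode.** Let $q$ be the last episode. Since no alarm occurs in it, $\sum_{k\le t}y_{k,i}^2=O(t)$. Thus $\ell_{t,i}=O(\log t)$ and $\log r_t=O(\log t)$.

Also $\sum_{k\le t}(y_{k,i}-w_{k,i})^2=O(t)$. For a large $A$, the inequality $|y_{k,i}-w_{k,i}|\le A$ therefore holds for at least half of the times $k<t$. Lemma 4(b) gives $\lambda_{\min}(V_{t,i})\ge ct$ for large $t$.

Lemma 4(a) now gives the stated estimation rate. The threshold defining $\widehat S_{t,i}$ tends to zero, so $\widehat S_{t,i}=S^*$ eventually. The absence of alarms forces $S^*\subseteq S_q$. Consequently,
$$|y_{t+1,i}-w_{t+1,i}|\le C\|\varphi_{t,i}\|\sqrt{\log t/t}.$$
There are arbitrarily large times at which $|y_{t,i}|$ is below a fixed constant. Starting from a sufficiently late one, induction gives $|y_{t,i}|\le1+|w_{t,i}|$ at all later times. The denominators in Lemma 4(c), with $R=S_q$, thus tend to 1. This proves the regret bound, and the limit $\sigma^2$ follows from the strong law. ∎

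### 4.3 Proof of Theorem 3

We have $\min_id_i(0)\ge1$ and $d_i(g)\le g_i-g_j+D+s$. Since $d_i$ is continuous and invariant under adding a constant to $g$, the maximum defining $\kappa_s$ is attained. For $v_i=z^{g_i}$,
$$M_i(z,v)_{(s)}=v_iz^{-d_i(g)}.$$

(1) Suppose a support of size at most $s$ has a barrier. Choose $i$ with $d_i(g)\le\kappa_s$. Then (11) gives $z\le\beta_1(1-z^{-\kappa_s})$, so $\beta_1\ge b^*(\kappa_s)$. Lemma 2 proves the claim.

(2) Choose $g$ attaining $\kappa_s$ and $z$ attaining $b^*(\kappa_s)$. Keeping only the terms $l\ge s$ in (6) gives
$$U(v_i;M_i(z,v))\ge\beta_sv_i(1-z^{-\kappa_s})\ge zv_i.$$
So $v$ is a barrier, and the support is not admissible.

(3) Suppose a subgraph has minimum degree at least $s-1$. For any $g$, let $i$ minimize $g$ on that subgraph. Agent $i$ and its neighbors supply $s$ entries that are at least $g_i-1$. Hence $d_i(g)\le1$ and $\kappa_s=1$.

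If there is no such subgraph, repeatedly delete a vertex of degree at most $s-2$. This orders the vertices so that each has at most $s-2$ later neighbors. Let $g_i$ be the position of $i$ in this order divided by $2n$. Then at most $s-1$ entries $g_j-k$ with $k\ge\tau_{ij}$ are at least $g_i-1$. Hence $d_i(g)>1$ for all $i$, and $\kappa_s>1$. ∎

### 4.4 Proof of Theorem 4

Use the law $\mathbb P^\Delta$ from Section 4.1. Since $\varphi_{0,j}=0$, the shifted noise does not enter (15). For any matrix $B$, the matrix $(I+B^\top B)^{-1/2}B^\top$ is a contraction. Therefore (15) gives
$$\|(\theta^R_{t,j}-\theta)_R\|_{V^R_{t,j}}\le\|\theta\|+\Big(\sum_{2\le k\le t}\sum_{j'}w_{k,j'}^2\Big)^{1/2}.$$
Thus there is a constant $C_1\ge1$, independent of $\Delta$, such that with probability at least $1-\eta$,
$$|y_{t+1,j}|\le C_1(t+1)\big(1+\|\varphi_{t,j}\|\,\lambda_{\min}(V_{t,j})^{-1/2}\big)\qquad(t\ge0,\ j\ne1). \tag{18}$$
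Work on the event where (13) and (18) hold. Put
$$K=D+m,\qquad h_t=Ht+\beta_1Hs,\qquad\mu_t=(x_{t,1}+h_t)/z^t.$$
By (18), the levels $x_{t,j}$ with $j\ne1$ and $t\le K+1$ are bounded by a constant $C_2$ independent of $\Delta$. Enlarge $C_2$ so that $C_2\ge\log(2C_1)+1$.

We prove by simultaneous induction that, if $\mu_1$ is sufficiently large, then $\mu_t$ is nondecreasing and
$$x_{t,j}\le C_2(t+1)\qquad(j\ne1). \tag{19}$$
Suppose both statements hold through $t$.

For large $\mu_1$, all earlier levels of the other agents are at most $\mu_tz^{t-s}-h_{t-s}$. The levels known to agent 1 therefore satisfy $X_{(l)}\le\mu_tz^{t-l}-h_{t-s}$ for $l\le s$. Hence
$$x_{t,1}-X_{(l)}\ge\mu_tz^t(1-z^{-l})-Hs\ge C_0.$$
By hypothesis, $\sum_lc_l(1-z^{-l})\ge z$. Then (13) gives $\mu_{t+1}\ge\mu_t$, exactly as in (14).

For $t\le K$, (19) at time $t+1$ holds by the choice of $C_2$. For $t>K$, each agent knows the $m$ samples of agent 1 taken at times $t-K+1,\dots,t-D$. Monotonicity of $\mu$ makes their levels positive and at least $C_0$ apart. Lemma 1(a) for the full set of exponents, together with (5), gives
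$$\tfrac12\log\lambda_{\min}(V_{t,j})\ge b_m(\mu_1z^{t-K}-h_t)-C.$$
For large $\mu_1$, uniformly in $t$, this exceeds $b_1C_2(t+1)+\log m\ge\log\|\varphi_{t,j}\|$. Now (18) gives $|y_{t+1,j}|\le2C_1(t+1)$, which proves (19) at time $t+1$.

The event in (3) thus has $\mathbb P^\Delta$-probability at least $1-3\eta$ for large $\Delta$. Step 3 of Section 4.1 completes the proof. ∎

## 5 Examples

**Example 1.** Consider
$$y_{t+1,i}=\theta(1)|y_{t,i}|^3+\theta(2)|y_{t,i}|^2+u_{t,i}+w_{t+1,i}.$$
For one agent, $Q_S(z)=z-3+z^{-1}+2z^{-2}$ vanishes at $z=2$. So every controller fails for almost every $\theta$.

Every connected graph with $n\ge2$ has a nonempty 1-core. By Theorems 2 and 3, Algorithm 1 stabilizes such a network for every $\theta\ne0$. By Theorem 4, certainty equivalence fails on it for almost every $\theta$.

For two agents with equal, increasing targets, the first condition in (7) reads $p_{k+1}>3(p_k-p_{k-1})$, with $p_0=0$. The sequence
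$$1,\quad3.1,\quad6.4,\quad10,\quad11,\quad4,$$
perturbed slightly so that all entries are distinct, is a plan.

**Example 2.** For $s=3$, Theorem 3 gives the following critical exponents, whatever the number $m\ge3$ of candidate terms.

| Graph | $\kappa_3$ | $b^*(\kappa_3)$ |
|---|---|---|
| One agent | $3$ | $2.117$ |
| Two adjacent agents | $2$ | $2.598$ |
| A star with $n\ge3$ | $3/2$ | $3.070$ |
| Any connected graph containing a cycle | $1$ | $4$ |

For the star, take $g=1/2$ at the center and $g=0$ at the leaves. Then every $d_i(g)$ equals $3/2$. Conversely, for arbitrary $g$, let $a$ be its value at the center minus its smallest value at a leaf. The center has $d_i\le1+a_+$, and that leaf has $d_i\le\max(1,2-a)$. The smaller of these bounds is at most $3/2$.

## 6 Concluding remarks

For identical agents with power nonlinearities and Gaussian noise, the condition $Q_S(z)>0$ for all $z>1$ decides exactly which supports distributed feedback can handle on a given connected graph. Sparsity enters through the active exponents, and topology enters through the ages of the available samples. Cooperation can strictly enlarge the stabilizable class, but diffusion LS with certainty equivalence does not realize this gain.

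Algorithm 1 is designed to attain the limit, and its transients and number of candidate supports can be very large. We have not bounded the smallest excursion needed for stabilization. Agents with different exponents or physically coupled dynamics are also outside the present results.
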